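# Exact Sample Thresholds for Complete Dictionary Learning by Volume Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Volume minimization identifies a complete dictionary whenever the sparse coefficient matrix is sufficiently scattered. For $k$ atoms and Bernoulli-subexponential coefficients of density $p$, the best available sample bound has order $k\log k/(p(1-p))$. We prove that the correct order is $k+(\log k)/p$, in the real and complex cases, as long as $p$ stays a fixed distance below a critical density. Above that density, scattering fails. For $p\to0$ we find the exact threshold, $\max\{k,(\log k)/(\kappa p)\}$, where $\kappa$ is an explicit function of the law of the nonzero entries. It equals $1$ for Gaussian entries and $1/2$ for Laplacian entries, and in both cases identifiability has the same threshold. For power-law entries of finite variance we determine the limiting probability of identifiability. Cauchy entries require exponentially many samples.**

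***Index Terms*—dictionary learning, sufficiently scattered, sharp threshold, heavy tails.**

## I. Introduction

Complete dictionary learning (DL) seeks a factorization $X=AS$ in which $A\in\mathbb F^{k\times k}$ is invertible and $S\in\mathbb F^{k\times n}$ is sparse, with $\mathbb F=\mathbb R$ or $\mathbb C$. The factors can be determined only up to permutation and scaling. We ask how many samples $n$ this takes when each entry of $S$ is nonzero with probability $p$.

Early uniqueness results impose hard sparsity on every column and need a combinatorial or polynomial number of samples [1], [2]. Local identifiability under an $\ell_1$ criterion was studied in [3], [4]. Spielman, Wang and Wright [5] proved uniqueness of the sparsest factorization from $O(k\log k)$ samples, and variants of their algorithm attain this bound when $2/k\le p\le c/\sqrt k$ [6], [7]. The matching lower bound in those works concerns $p$ of order $1/k$. At constant density, a replica calculation suggests that $O(k)$ samples contain enough information [8].

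The closest work is that of Hu and Huang [9], who introduced the volume criterion and proved global identifiability under a sufficiently scattered condition. Sun and Huang [10] extended this to complex matrices. Their main theorem states a failure bound $4\exp(k\log(3\sqrt k)-cnp(1-p))$ for Bernoulli-subexponential coefficients, with $c$ depending on the law. The criterion has since been adapted to overcomplete dictionaries [11] and to blind system identification [12]. We know of no better sample bound for the complete case.

We improve the theorem of [10] in three ways. First, we reduce the sample size to the optimal order $k+(\log k)/p$ for densities bounded away from, and below, a critical value. Such a restriction is necessary: Section V shows that the statement in [10] fails for dense random signs. Second, in our main result (Theorem 2), we find the exact threshold as $p\to0$. For example, at $p=k^{-1/2}$ the bound of [10] has order $k^{3/2}\log k$, whereas $(1+\epsilon)k$ samples suffice. Third, we go beyond subexponential laws and show how the tail of the nonzero entries governs the threshold. All results concern global minimizers; we make no claim about computing them.

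Several of our tools come from earlier work. The use of contraction in moment form follows Adamczak [6], and the column splitting behind (18) follows [5]. The expansion argument is that of Berinde et al. [13]. Mixed $\ell_1$–$\ell_2$ norms for sparse embeddings appear in [14]. Comparing a block of rows with the span of the others is an idea of Rudelson and Vershynin [15].

## II. Identifiability by volume minimization

Let $X=AS$ be the true factorization. The criterion of [9] is

$$
\underset{\hat A,\hat S}{\text{minimize}}\ \ |\det\hat A|\qquad\text{subject to}\quad X=\hat A\hat S,\quad \|\hat S_{j,:}\|_1\le1,\ \ j=1,\dots,k. \tag{1}
$$

We call the model *identifiable* if $S$ has rank $k$ and every solution of (1) equals $(A,S)$ up to permutation and scaling. Write $\|\cdot\|$ for the Euclidean norm, $s_i$ for column $i$ of $S$, and $T_j$ for the support of row $j$. The *mass* of a set of entries is the sum of their moduli. Let $L_j$ be the mass of row $j$, and let $L=\operatorname{diag}(L_1,\dots,L_k)$.

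**Definition 1** (Sufficiently scattered). The matrix $S$ is sufficiently scattered if it has no zero row and

$$
\|w^\top S\|_1>\|Lw\|\quad\text{for every }w\in\mathbb F^k\text{ with at least two nonzero entries.} \tag{2}
$$

This is the algebraic form of the geometric condition in [9], [10]; see [10, Eq. (5)]. Part (a) of the next lemma is due to those papers. Call an entry *dominant* if it carries more than half the mass of its row.

**Lemma 1.** *(a) If $S$ is sufficiently scattered, the model is identifiable.*

*(b) If the model is identifiable, then $\|(e_j+v)^\top S\|_1\ge L_j$ whenever $v_j=0$. In particular, no dominant entry shares its column with another nonzero entry.*

*Proof.* When $S$ has rank $k$, the feasible pairs are $(AW^{-1},WS)$, where the rows of $W$ satisfy $\|w_j^\top S\|_1\le1$. Thus (1) maximizes $|\det W|$.

Sufficient scattering gives rank $k$ and $\|Lw_j\|\le1$. Hadamard's inequality then gives $|\det(WL)|\le1$, and $W=L^{-1}$ attains this value. By (2), equality forces every $w_j$ to have a single nonzero entry. This proves (a).

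Replacing row $j$ of $L^{-1}$ by $(e_j+v)^\top/\|(e_j+v)^\top S\|_1$ multiplies the determinant by $L_j/\|(e_j+v)^\top S\|_1$. This proves the inequality in (b). If $S_{li}$ is dominant and $S_{ji}\ne0$ with $j\ne l$, then $v=-(S_{ji}/S_{li})e_l$ violates it. □

The next lemma shows that the effect of large entries on scattering is decided by pairs of rows. It is the source of the constant $\kappa$.

**Lemma 2.** *(a) Let $J$ be a set of rows. For $j\in J$, let $P_j$ be the mass of row $j$ on the columns where all other rows of $J$ vanish. Suppose $P_j>0$, and write $L_j=(1+\tau_j)P_j$. If $(1+\tau_j)(1+\tau_l)<2$ for all distinct $j,l\in J$, then (2) holds for vectors supported on $J$.*

*(b) Suppose two rows have nonzero entries in a common column, with moduli at least $\tau$ and $\tau'$ times the remaining masses of their rows. If $(1+\tau)(1+\tau')\ge2$, then (2) fails.*

*Proof.* (a) Put $x_j=P_j|w_j|$ and $t_j=\tau_jx_j$. Then $\|w^\top S\|_1=\sum_jx_j+h$, where the contribution $h\ge0$ of the shared columns satisfies

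$$
h\ge t_j-\sum_{l\ne j}t_l\qquad(j\in J). \tag{3}
$$

We have $h^2\ge\sum_jt_j^2-2\sum_{j<l}t_jt_l$. Indeed, the right side is nonpositive unless some $t_j$ exceeds the sum of the others, and in that case we square (3). Using (3) also in each product $x_jh$ gives

$$
\|w^\top S\|_1^2\ge\|Lw\|^2+2\sum_{j<l}x_jx_l\big(2-(1+\tau_j)(1+\tau_l)\big).
$$

(b) Scale the two entries to $1$ and $-1$, and let $a,a'$ be the remaining masses of the scaled rows. The sum of these rows has mass at most $a+a'$. The hypothesis gives $(1+a)(1+a')\ge2aa'$, which is equivalent to $(a+a')^2\le(1+a)^2+(1+a')^2$. □

## III. Sample complexity of optimal order

**Assumption 1** (Bernoulli model). The entries are $S_{ji}=b_{ji}g_{ji}$, with all factors independent. The $b_{ji}$ are Bernoulli$(p)$. The $g_{ji}$ are copies of a random variable $g\in\mathbb F$ with $g\ne0$ almost surely and $\mathrm E|g|=1$.

The last two conditions are normalizations for a law with finite mean. We assume neither symmetry nor zero mean. Put $m=np$ and $\sigma^2=\mathrm E|g|^2$. The subexponential norm of $g$ is $\nu=\inf\{t>0:\mathrm Ee^{|g|/t}\le2\}$. In asymptotic statements the law of $g$ is fixed, and "w.h.p." means with probability tending to one as $k\to\infty$.

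**Definition 2** (Critical density). Let $N_p(w)=p^{-1}\mathrm E|w^\top s_1|$. The critical density $p_*$ is the largest $p\in(0,1]$ such that $N_p(w)\ge\|w\|$ for all $w$ in all dimensions.

The set of such $p$ is closed by continuity and is nonempty by Lemma 3 below. We use Khinchin's inequality $\mathrm E|\sum_j\xi_jy_j|\ge\|y\|/\sqrt2$ for independent random signs $\xi_j$, which also holds for complex $y$ [16].

For a vector $d$ of independent Bernoulli$(\theta)$ entries, define $G_\theta(w)=\theta^{-1}\mathrm E\|d\odot w\|$, where $\odot$ is the entrywise product. Write $\|d\odot w\|=\sum_jd_j|w_j|^2/\|d\odot w\|$, condition on $d_j=1$ in term $j$, and apply Jensen's inequality. This gives

$$
G_\theta(w)\ge\frac{\|w\|^2}{\sqrt{(1-\theta)\|w\|_\infty^2+\theta\|w\|^2}}\ge\|w\|. \tag{4}
$$

**Lemma 3.** *Every law has $p_*\ge1/7$. Symmetric laws have $p_*\ge1/2$. Scale mixtures of the standard Gaussian on $\mathbb F$, including the Laplacian and Student laws, have $p_*=1$.*

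The assertion for real symmetric laws is known [17, Theorem 4].

*Proof.* Jensen's inequality gives $\mathrm E\|(w_jg_j)_j\|\ge\|w\|$. For the first claim it therefore suffices to prove $\mathrm E|\sum_jb_jy_j|\ge p$ for $p=1/7$ and deterministic unit vectors $y$. We use induction on the dimension. Let $t=|y_1|=\|y\|_\infty$. If $t\ge1/3$, conditioning on $b_1$ gives the lower bound

$$
pt+(1-2p)\mathrm E\Big|\sum_{j>1}b_jy_j\Big|\ge p\Big(t+\tfrac57\sqrt{1-t^2}\Big)\ge p.
$$

The last step follows from concavity and the values at $t=1/3$ and $t=1$. If $t<1/3$, put $\theta=2p(1-p)=12/49$. Symmetrization, Khinchin's inequality and (4) give the lower bound $\theta G_\theta(y)/(2\sqrt2)\ge21\theta/(2\sqrt{290})>1/7$.

For symmetric laws at $p=1/2$, note that $b_j\xi_j$ has the law of $(\xi_j+\xi_j')/2$, and apply Khinchin's inequality. Finally, if $g=RZ$ with $Z$ Gaussian and $R\ge0$ independent of $Z$, then $N_1(w)=\mathrm E|Z|\,\mathrm E\|(w_jR_j)_j\|\ge\|w\|$. □

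**Theorem 1.** *Let $p<p_*$ and $\gamma=1-p/p_*$.*

*(a) Suppose $\nu<\infty$. There are $C,c>0$, depending only on $\nu$, such that $n\ge Ck/\gamma^2$ implies*

$$
\Pr[S\text{ is not sufficiently scattered}]\le Ck\gamma^{-2}\exp(-c\gamma^2np). \tag{5}
$$

*(b) Suppose $\mathrm E|g|^\alpha<\infty$ for some $\alpha\ge2$, and $\gamma$ is bounded away from zero. There is an absolute constant $C$ such that $S$ is sufficiently scattered w.h.p. if $n\ge C\sigma^2k/\gamma^2$ and $k=O(m^{\alpha-1})$.*

*For fixed $p>p_*$, sufficient scattering fails w.h.p., whatever the sample size.*

The proof needs two preparations. Define $\psi_r(a,x)=(|a+rx|-|a|)/r$ for $r>0$, and let $\psi_0$ be its limit as $r\downarrow0$. This function is nondecreasing in $r$, is 1-Lipschitz in $x$, and vanishes at $x=0$. For independent pairs $(a_i,y_i)$, any bounded set of vectors $v$, and $q\ge1$,

$$
\Big\|\sup_v\Big|\sum_i\big(\psi_r(a_i,v^\top y_i)-\mathrm E\psi_r(a_i,v^\top y_i)\big)\Big|\Big\|_{L_q}
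\le2\pi\Big\|\sup_v\Big|\sum_i\xi_iv^\top y_i\Big|\Big\|_{L_q}. \tag{6}
$$

Over $\mathbb R$, this holds with constant $4$ by symmetrization and contraction [18, Lemma 6.3 and Theorem 4.12]. The complex case follows from $|z|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm it}z)|\,dt$.

Next, split $S=S^\le+S^>$ according to whether an entry has modulus at most $M$. Let $H_j(M)$ be the mass of row $j$ of $S^>$, and let $\sigma_M^2=\mathrm E[|g|^2;|g|>M]$. Write $Y^\circ=Y-\mathrm EY$ and $\|Y\|_{2\to1}=\sup_{\|y\|\le1}\|y^\top Y\|_1$.

**Lemma 4.** *Suppose $\sigma<\infty$ and $n\ge k$.*

*(a) $\mathrm E\|S^\circ\|_{2\to1}\le C\sigma n\sqrt p$ and $\mathrm E\|(S^>)^\circ\|_{2\to1}\le C\sigma_Mn\sqrt p$.*

*(b) Fix $\eta>0$, $\alpha\ge2$, and $M$ with $\sigma_M\le\eta/2$. Call an entry giant if its modulus exceeds $\eta m/(2\alpha)$. The non-giant entries in a given row of $S^>$ have mass at most $\eta m$, except with probability $O(m^{-\alpha})$.*

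*Proof.* Let $Y$ have independent centered entries of variance at most $s^2$. Then $\mathrm E\|y^\top Y\|_1\le ns\|y\|$. By (6) with $a_i=0$, the expected uniform deviation from this mean on the unit ball is at most $2\pi s\sqrt{kn}$. This proves (a).

For independent $0\le Z_i\le B$ with $\sum_i\mathrm EZ_i^2\le V$, Bennett's inequality gives $\Pr[\sum_iZ_i^\circ>t]\le(eV/(tB))^{t/B}$. In (b), the mean mass is at most $\eta m/2$. Take $t=\eta m/2$, $B=t/\alpha$ and $V=\sigma^2m$. □

*Proof of Theorem 1.* Write $N=N_p$, $\theta=p/p_*$ and $G=G_\theta$. Thinning the Bernoulli variables gives $N(w)=\theta^{-1}\mathrm EN_{p_*}(d\odot w)\ge G(w)$.

*a) A margin in expectation:* We claim that

$$
N(e_j+v)\ge\|e_j+v\|+\tfrac\gamma4N(v)\qquad\text{if }v_j=0,\ \|v\|_\infty\le1. \tag{7}
$$

Put $w=e_j+v$ and $Q=\mathrm E\sqrt{1+\|d\odot v\|^2}$. Conditioning on $d_j$ gives $G(w)=Q+\gamma G(v)$ and $N(w)\ge Q+\gamma N(v)$. Since $N(v)\ge G(v)$, it suffices to prove (7) with $G$ in place of $N$.

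If $\|v\|\le1$, concavity of the square root gives $Q\ge\gamma+\theta\|w\|$. Also $\|w\|-1\le\|v\|/2\le G(v)/2$, so $G(w)-\|w\|\ge\gamma G(v)/2$. If $\|v\|>1$, then (4) gives $\|w\|\le\sqrt{1-\gamma/2}\,G(w)$. Hence $G(w)-\|w\|\ge\gamma G(w)/4\ge\gamma G(v)/4$.

*b) The unit ball of $N$:* If $N(v)\le1$, then

$$
v=x+y,\qquad\|x\|_1\le\sqrt2,\qquad\|y\|\le\sqrt{14p},\qquad\Big|(\mathrm Eg)\sum_lv_l\Big|\le1. \tag{8}
$$

The last inequality is Jensen's. For the others, let $x$ consist of the $h=\lceil1/\theta\rceil$ largest entries of $v$, or all of them if $k<h$. The Cauchy–Schwarz and Jensen inequalities give

$$
1\ge G(x)\ge\|x\|_1\,\mathrm E\big(1+\mathrm{Bin}(h-1,\theta)\big)^{-1/2}\ge\|x\|_1/\sqrt2.
$$

Hence $\|y\|_\infty\le\sqrt2\,\theta$. Now $G(y)\le1$ and (4) give $\|y\|^4\le2\theta^2+\theta\|y\|^2$, so $\|y\|^2\le2\theta\le14p$.

*c) Uniform deviations:* Define

$$
F_{j,r}(v)=\frac1m\sum_i\psi_r(S_{ji},v^\top s_i),\qquad
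\Delta_{j,r}=\sup_{v_j=0,\ N(v)\le1}|F_{j,r}(v)-\mathrm EF_{j,r}(v)|.
$$

Put $z=S^\circ\xi$. By (6) and (8), $m\|\Delta_{j,r}\|_{L_q}$ is at most a constant times the $L_q$ norm of $\|z\|_\infty+\sqrt p\,\|z\|+p|\sum_i\xi_i|$.

Given $\xi$, the coordinates of $z$ are independent. In case (a), Bernstein's inequality shows that their moduli are stochastically dominated by $C(a_1\sqrt{mV_l}+a_2V_l)$, where $a_1=a_2=\nu$ and the $V_l-1$ are independent standard exponential variables. With $V=\max_lV_l$, the quantity $\|z\|_\infty+\sqrt p\,\|z\|$ is therefore dominated by

$$
C\big(a_1\sqrt m+a_2\sqrt V\big)\Big(V+p\sum_lV_l\Big)^{1/2}.
$$

For $q\ge\max\{1,\log k\}$ we have $\|V\|_{L_q}\le Cq$ and $\|\sum_lV_l\|_{L_q}\le C(k+q)$. The Cauchy–Schwarz and Markov inequalities now yield

$$
\Pr\Big[\Delta_{j,r}>C\big(a_1+a_2\sqrt{q/m}\big)\sqrt{k/n+q/m}\Big]\le e^{-q}. \tag{9}
$$

Let $\eta=\gamma/25$ and $\mathcal R=\{0,\eta,2\eta,\dots,\lceil\eta^{-2}\rceil\eta\}$. Consider the event

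$$
\Delta_{j,r}\le\eta\quad\text{and}\quad|L_j/m-1|\le\eta\qquad\text{for all }j\text{ and all }r\in\mathcal R. \tag{10}
$$

In case (a), take $q=c\gamma^2m$. If $q<\max\{1,\log k\}$, then (5) is trivial. Otherwise (9), Bernstein's inequality for $L_j$, and a union bound show that (10) fails with at most the probability in (5).

In case (b), replace $s_i$ by $s_i-(s_i^>)^\circ$ in the second argument of $\psi_r$. The modified process satisfies (9) with $(a_1,a_2)=(\sigma,M)$. Taking $q=3\log k=o(m)$ makes all its deviations at most $\eta/2$ w.h.p. By (8), the replacement changes $\mathrm EF_{j,r}(v)$ by at most $C\sigma_M$, and it changes $F_{j,r}(v)$ by at most

$$
C\Big(\sigma_M+\frac{\max_lH_l(M)}m+\frac{\|(S^>)^\circ\|_{2\to1}}{n\sqrt p}\Big).
$$

The expected number of giant entries is $km\cdot o(m^{-\alpha})=o(1)$. For any $\rho>0$, Lemma 4, applied with a smaller $\eta$, lets us fix $M$ so that both changes are at most $\eta/4$ with probability at least $1-\rho-o(1)$. The same lemma and Bernstein's inequality for $S^\le$ control the $L_j$. Since $\rho$ is arbitrary, (10) holds w.h.p.

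*d) From (10) to scattering:* After dividing by its largest entry, a vector in (2) has the form $w=e_j+rv$, with $v_j=0$, $N(v)=1$, $r>0$ and $\|rv\|_\infty\le1$. In particular $\|v\|\le1$. The function

$$
\chi(t)=\frac{\sqrt{1+t^2\|v\|^2}-1}{t},\qquad\chi(0)=0,
$$

is 1-Lipschitz and lies between $\|v\|-1/t$ and $\|v\|$. So the largest $r'\in\mathcal R$ with $r'\le r$ satisfies $\chi(r')\ge\chi(r)-\eta$. Monotonicity of $\psi_r$, (7) and (10) give

$$
\frac{\|w^\top S\|_1-L_j}{mr}=F_{j,r}(v)\ge F_{j,r'}(v)\ge\chi(r)+\frac\gamma4-2\eta.
$$

For $r'=0$ we used the limit of (7). On the other hand,

$$
\frac{\|Lw\|-L_j}{mr}=\frac{r\|Lv\|^2}{m(\|Lw\|+L_j)}\le\frac{(1+\eta)^2}{1-\eta}\chi(r)\le\chi(r)+4\eta.
$$

Since $6\eta<\gamma/4$, (2) follows.

Finally, if $p>p_*$, some fixed finite vector satisfies $N_p(w)<\|w\|$. For $n\ge k\to\infty$ it violates (2) w.h.p., by the law of large numbers. For $n<k$ the rank of $S$ is too small. □

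The following lower bounds show that the order in Theorem 1 is optimal and that the tails matter.

**Proposition 1.** *Let $P_{\rm id}$ be the probability of identifiability. Parts (a) and (b) require no moment assumption.*

*(a) $P_{\rm id}=0$ if $n<k$, and always $P_{\rm id}\le\exp(-k(1-p)^n)$.*

*(b) For $t>0$ and integers $1\le k'<k$,*

$$
P_{\rm id}\le\exp\big(-(k-k')\,m\Pr[|g|>t]\Pr[L_1\le t]\big)+e^{-pk'}.
$$

*(c) For a centered Gaussian $g$ (circular if complex) and $p\ge1/2$, $P_{\rm id}\le C(1-p)\sqrt{n/k}+o(1)$.*

*Proof.* Part (a) follows from the rank requirement and the probability of a zero row.

A row has at most one dominant entry, so it has one with probability at least $m\Pr[|g|>t]\Pr[L_1\le t]$. Given a dominant entry in the first $k-k'$ rows, its column vanishes in the last $k'$ rows with probability at most $e^{-pk'}$. Lemma 1(b) gives (b).

For (c), assume $n\ge k$. Set $z_1=0$ and $z_l=\sum_{i\in T_1}S_{li}\overline{S_{1i}}/|S_{1i}|$ for $l>1$. Given the supports and the first row, these are independent Gaussians with variances $\sigma^2|T_1\cap T_l|$. All these variances exceed $n/8$ w.h.p., so $\|z\|\ge\sqrt{kn}/4$ w.h.p. For $v=-\bar z/\|z\|$, the right derivative of $\|(e_1+rv)^\top S\|_1$ at $r=0$ is $-\|z\|+\sum_{i\notin T_1}|v^\top s_i|$. Given $T_1$, the vector $v$ is independent of the columns in this sum, so the sum has mean at most $\sigma(1-p)n$. Apply Markov's inequality and Lemma 1(b). □

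Thus the sample complexity for subexponential laws is $\Theta(k+(\log k)/p)$ when $\gamma$ is bounded below. For Gaussian entries with $1/2\le p\le1-e^{-k}$, it is $\Theta(k/(1-p)^2)$.

## IV. Exact thresholds in the sparse regime

**Definition 3** (Tail constant). We say that $g$ has tail rate $\lambda\in(0,\infty]$ if $-t^{-1}\log\Pr[|g|>t]\to\lambda$ as $t\to\infty$. In that case put

$$
\phi(\tau)=1-\mathrm Ee^{-\lambda\tau|g|},\qquad
\kappa=\min\{\phi(\tau)+\phi(\tau'):\ \tau,\tau'\ge0,\ (1+\tau)(1+\tau')=2\}.
$$

For $\lambda=\infty$ this means $\phi(0)=0$, $\phi(\tau)=1$ for $\tau>0$, and $\kappa=1$.

Concavity gives $\phi(\tau)\ge\tau\phi(1)$ on $[0,1]$, so

$$
(2\sqrt2-2)\,\phi(1)\le\kappa\le\phi(1)\le1. \tag{11}
$$

We can now state the main theorem.

**Theorem 2.** *Fix $\epsilon\in(0,1)$, and let $k\to\infty$ with $1/k\le p\to0$.*

*(a) Suppose $g$ has tail rate $\lambda\in(0,\infty]$, and put*

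$$
n_*=\max\Big\{k,\ \frac{\log k}{\kappa p}\Big\}.
$$

*Sufficient scattering holds w.h.p. if $n\ge(1+\epsilon)n_*$ and fails w.h.p. if $n\le(1-\epsilon)n_*$. Identifiability fails w.h.p. if $n\le(1-\epsilon)\max\{k,(\log k)/(\phi(1)p)\}$.*

*(b) Suppose $\sigma<\infty$ and $t^\alpha\Pr[|g|>t]\to a\in[0,\infty)$ for some $\alpha\ge2$. If $kp\to\infty$, $n\ge(1+\epsilon)k$ and $k(np)^{1-\alpha}\to\Lambda<\infty$, then the probabilities of sufficient scattering and of identifiability both tend to $e^{-a\Lambda}$.*

*Proof.* Steps a)–g) prove sufficiency. They reduce (2) to small sets of rows and then treat those sets directly. Throughout these steps, $n\ge(1+\epsilon)k$, $m\ge\log k$ and $n\le km$.

Fix $\rho>0$. We will discard events of total probability at most $2\rho+o(1)$. Constants may depend on $\rho$, $\epsilon$ and the law of $g$.

*a) Supports and operator norms:* Put $\omega=(\log(1/p))^{-1/2}$, which tends to zero. The bound $\Pr[\mathrm{Bin}(n,q)\ge t]\le(enq/t)^t$ and a union bound give, w.h.p.,

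$$
|T_j|\le10m,\qquad|T_j\cap T_l|\le\omega m\qquad(j\ne l). \tag{12}
$$

By Lemma 4(a), there is a constant $K\ge1$ such that $\|S^\circ\|_{2\to1}\le Kn\sqrt p$ with probability at least $1-\rho$. We work on these events. Also, for every deterministic sequence $\beta\to0$,

$$
\max_{|I|\le\beta n}\frac{\|S^\circ_{:,I}\|_{2\to1}}{n\sqrt p}\to0\quad\text{in probability.} \tag{13}
$$

To prove (13), we use Seginer's theorem [19]: the expected spectral norm of a matrix with i.i.d. centered entries is at most a constant times the expected largest Euclidean norm of a row or column. Apply it to the real and imaginary parts of $(S^\le)^\circ$. Since $\log n=O(m)$, the expected largest number of nonzeros in a row or column of $S$ is $O(m)$. The expected spectral norm is therefore at most $CM\sqrt m$. With Lemma 4(a), this bounds the expectation in (13) by $CM\sqrt\beta+C\sigma_M$. Let $k\to\infty$ and then $M\to\infty$.

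*b) Spread vectors:* Write $w_U$ for the restriction of $w$ to a set $U$. For every fixed $\Gamma\ge1$ there is $c>0$ such that, outside an event of probability $o(1)$,

$$
\|w^\top S\|_1\ge cn\sqrt p\,\|w_U\|\quad\text{for all }w,U\text{ with }\|w_U\|_\infty\le\Gamma\sqrt p\,\|w_U\|. \tag{14}
$$

First fix $y$ with $\|y\|=p^{-1/2}$ and $\|y\|_\infty\le2\Gamma$. Also fix a subspace $\mathcal V\subset\mathbb F^n$ of dimension at most $k$. The entries of $Y=y^\top S^\circ$ are i.i.d. and centered, with variance at most $\sigma^2$. Let $Y''$ be an independent copy and put $\theta=2p(1-p)$. Khinchin's inequality, Jensen's inequality and (4) give

$$
\mathrm E|Y_1-Y_1''|\ge\theta G_\theta(y)/\sqrt2\ge c_1:=(8\Gamma^2+4)^{-1/2}.
$$

Let $B=4\sigma^2/c_1$. By the Cauchy–Schwarz and Chebyshev inequalities, the event $\max\{|Y_1|,|Y_1''|\}>B$ contributes at most $c_1/2$ to this expectation.

Form $Y'$ by keeping the entries of $Y$ of modulus above $B$ and redrawing the others from their law conditioned on modulus at most $B$. Then $Z=Y-Y'$ has i.i.d. symmetric entries with $|Z_i|\le2B$ and $\mathrm E|Z_i|\ge c_1/2$. The vectors $Y,Y'$ are conditionally i.i.d. given the retained entries. Hence, for a constant $\beta>0$,

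$$
\Pr[\operatorname{dist}_1(Y,\mathcal V)\le\beta^2n/2]^2\le\Pr[\operatorname{dist}_1(Z,\mathcal V)\le\beta^2n].
$$

A vector of mass at most $\beta^2n$ has at most $\beta n$ entries of modulus above $\beta$, and its other entries have Euclidean norm at most $\beta\sqrt n$. So the last event implies $\operatorname{dist}_2(Z,\mathcal V+\mathbb F^I)\le\beta\sqrt n$ for some $I$ with $|I|\le\beta n$.

For small $\beta$ and fixed $I$, this distance has mean square at least $(c_1/2)^2(n-k-\beta n)\ge c_2n$. It is a convex 1-Lipschitz function of $Z$. Talagrand's inequality [20, Theorem 2.1.13] says that it differs from its median by more than $t$ with probability at most $Ce^{-ct^2/B^2}$. Its median is thus at least $\sqrt{c_2n}-O(1)$, and it is at most $\beta\sqrt n$ with probability at most $Ce^{-c_3n}$. Here $c_3$ does not depend on the small number $\beta$. There are at most $(e/\beta)^{\beta n}$ sets $I$. Choosing $\beta$ small enough gives, for some $c_4\in(0,1)$,

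$$
\Pr[\operatorname{dist}_1(y^\top S^\circ,\mathcal V)\le c_4n]\le Ce^{-c_4n}. \tag{15}
$$

For $1\le|U|\le\delta n$, let $\mathcal V_U$ be spanned by the all-ones vector and the rows outside $U$. This space is independent of the rows in $U$, has dimension at most $k$, and contains $w^\top S-w_U^\top S^\circ$. The admissible $y$ supported on $U$ have a net of mesh $c_4p^{-1/2}/(2K)$ and size at most $(6K/c_4)^{2\delta n}$. There are at most $(e/\delta)^{\delta n}$ sets $U$. For a small constant $\delta$, (15) survives the union bound over all sets and nets. Passing to a net point changes the distance by at most $c_4n/2$. This proves (14) for $|U|\le\delta n$, with $2\Gamma$ in place of $\Gamma$.

For general $U$, sort the entries of $w_U$ by decreasing modulus and cut them into blocks of length $h=\lfloor\delta n\rfloor$. If the first block has norm at least $\|w_U\|/2$, apply the result to that block. Otherwise the second block has norm at least $\sqrt\delta\,\|w_U\|/2$, and its entries are at most $\|w_U\|/\sqrt h$. Since $hp\to\infty$, the result applies to the second block. This proves (14).

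*c) A lower bound on regular rows:* Fix $M_0\ge1$ with $\sigma_{M_0}\le1/32$. Call row $j$ *regular* if $m/2\le L_j\le2m$ and $H_j(M_0)\le m/16$. Put $\vartheta=48M_0$ and $\delta_0=e^{-2\vartheta}$.

For a vector $v$, let $x$ consist of its $\lfloor\delta_0/p\rfloor$ largest entries, and set

$$
y=v-x,\qquad[v]=\|x\|_1+p^{-1/2}\|y\|.
$$

We claim that, for a constant $c_0>0$ and outside an event of probability $o(1)$,

$$
\|v^\top S\|_1\ge c_0m[v]\quad\text{for all }v\text{ supported on regular rows.} \tag{16}
$$

For a set $U$ of $t\le\delta_0/p$ rows, let $\operatorname{col}(U)=\sum_{j\in U}|T_j|-|\bigcup_{j\in U}T_j|$. This is a sum of $n$ independent copies of $(\mathrm{Bin}(t,p)-1)_+$. Therefore

$$
\mathrm Ee^{\vartheta\operatorname{col}(U)}\le\big(1+(tpe^\vartheta)^2\big)^n\le e^{tm}.
$$

So $\operatorname{col}(U)\le tm/(16M_0)$ for all such $U$, except with probability $\sum_{t\ge1}k^te^{-2tm}=o(1)$.

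Order the rows in the support of $x$ by decreasing $|x_j|$. Let $n_j$ count the nonzero entries of row $j$ whose column is already occupied by an earlier row. The partial sums of the $n_j$ are values of $\operatorname{col}$, so summation by parts gives $\sum_jn_j|x_j|\le m\|x\|_1/(16M_0)$. In each column, keep the first nonzero term and subtract the others. For $v$ supported on regular rows this gives

$$
\|x^\top S\|_1\ge\sum_j|x_j|\big(L_j-2H_j(M_0)-2M_0n_j\big)\ge m\|x\|_1/4.
$$

Now write

$$
v^\top S=x^\top S+y^\top S^\circ+\zeta\mathbf1^\top,\qquad\zeta=p(\mathrm Eg)\sum_jy_j.
$$

By (12), $x^\top S$ has at most $10\delta_0n\le n/2$ nonzero entries. Adding a constant vector therefore cannot decrease its mass.

If $p^{-1/2}\|y\|\le\|x\|_1/(8K)$, it follows that $\|v^\top S\|_1\ge m\|x\|_1/8\ge m[v]/16$. Otherwise $\|y\|_\infty\le2p\|x\|_1/\delta_0\le(16K/\delta_0)\sqrt p\,\|y\|$, and (14) gives $\|v^\top S\|_1\ge cm[v]/(8K+1)$. This proves (16).

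*d) Exceptional rows:* Fix $0<\eta\le\min\{c_0/8,1/16\}$, and then fix $M$ with $\sigma_M\le\eta/2$. Call row $j$ *good* if it is regular and $H_j(M)\le\eta m$. Let $\mathcal B$ be the set of remaining, *bad*, rows. Put $r=\lceil64/c_0^2\rceil$, and join two rows by an edge when their supports intersect.

We claim that, except with probability $\rho+o(1)$, the following hold for some constant $D$:

1. $p|\mathcal B|$ is bounded by a deterministic sequence tending to zero.
2. Every connected set containing at most $r+1$ good rows has at most $D$ rows.

We use a counting bound. Let $\mathcal E_1,\dots,\mathcal E_t$ be properties of a row that are invariant under permuting its entries. The probability that (12) holds and some connected set of $t$ rows has these respective properties is at most

$$
C_t\,km^{2t}\prod_{j=1}^t\Pr[\mathcal E_j]. \tag{17}
$$

Indeed, condition on the multiset of entries in each row. The supports are then independent uniform sets of given sizes, which we may assume are at most $10m$. Removing leaves one at a time shows that a given spanning tree is present with probability at most $(100m^2/n)^{t-1}$. Sum over the at most $k^tt^t$ choices of rows and trees, and use $k\le n$.

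In case (a), Bernstein's inequality shows that a row is bad with probability at most $e^{-c_5m}$. Thus $p\,\mathrm E|\mathcal B|\le me^{-c_5m}\to0$, which gives the first claim. Take $D=r+1+\lceil2/c_5\rceil$. A set violating the second claim contains a connected set of $D$ rows with at least $2/c_5$ bad rows. By (17), this has probability $O(km^{2D}e^{-2m})=o(1)$.

In case (b), $km^{-\alpha}\to0$ and $m/\log k\to\infty$. By Bernstein's inequality, w.h.p. every row of $S^\le$ has mass in $[(1-\eta)m,(1+\eta)m]$. Also w.h.p., the conclusion of Lemma 4(b) holds in every row, both for $(M,\eta)$ and for $(M_0,1/16)$. So every bad row contains a giant entry, meaning one of modulus above $\eta m/(2\alpha)$. The expected number of giant entries is $O(km^{1-\alpha})=O(1)$. Markov's inequality gives both claims, with $D\ge|\mathcal B|+r+1$. Moreover, the giant entries lie in distinct rows and columns w.h.p., since the expected number of pairs sharing a row or column is $O(1/k)$.

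*e) Reduction to the exceptional and leading rows:* Given $w$, let $J$ consist of $\mathcal B$ and the $r$ good rows with the largest $|w_j|$. Put $u=w_J$, $v=w-u$ and $I=\bigcup_{j\in J}T_j$. By (12) and step d), $|I|=o(n)$ uniformly in $w$.

A row outside $J$ is good and has at most $D$ neighbors in $J$. Its mass on $I$ is therefore at most $(\eta+MD\omega)m$. Decompose $v^\top S$ as in step c). By (16),

$$
n|\zeta|\le\|v^\top S\|_1+2m\|x\|_1+Kmp^{-1/2}\|y\|=O(\|v^\top S\|_1).
$$

Together with (13), these facts give

$$
\|v^\top S_{:,I}\|_1\le(\eta+o(1))m[v]+o(1)\|v^\top S\|_1\le\tfrac14\|v^\top S\|_1.
$$

Since $u^\top S$ vanishes outside $I$,

$$
\|w^\top S\|_1\ge\|u^\top S\|_1+\|v^\top S\|_1-2\|v^\top S_{:,I}\|_1\ge\|u^\top S\|_1+\tfrac12c_0m[v]. \tag{18}
$$

Suppose (2) holds for vectors supported on $J$. If $v=0$, nothing remains to be proved. Otherwise use $\|u^\top S\|_1\ge\|Lu\|\ge\frac12m\sqrt r\,\|v\|_\infty$ and square (18). Once $p<c_0^2/16$,

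$$
\|w^\top S\|_1^2-\|Lu\|^2>4m^2\big(\|v\|_\infty[v]+p[v]^2\big)\ge4m^2\|v\|^2\ge\|Lv\|^2.
$$

It remains to exclude zero rows and to prove (2) on every set $J$ formed by $\mathcal B$ and $r$ good rows.

*f) Exponential tails:* Put $h=\lfloor D\omega m\rfloor=o(m)$. Let $\hat\tau_j$ be the mass of the $h$ largest entries of row $j$ divided by its remaining mass. Set $\hat\tau_j=\infty$ if the remaining mass is zero.

For fixed $\tau\ge0$ and $0<\lambda'<\lambda$, a union bound over the positions of the largest nonzero entries, followed by Chernoff's bound, gives

$$
\Pr[\hat\tau_j\ge\tau]\le\sum_{t=0}^h\binom ntp^t\big(\mathrm Ee^{\lambda'|g|}\big)^t\big(1-p+p\,\mathrm Ee^{-\lambda'\tau|g|}\big)^{n-t}.
$$

For every constant $B$, we have $\sum_{t\le h}(Bm)^t/t!=e^{o(m)}$. Letting $\lambda'\uparrow\lambda$ yields

$$
\Pr[\hat\tau_j\ge\tau]\le e^{-(\phi(\tau)-o(1))m}. \tag{19}
$$

Since $m\ge(1+\epsilon)(\log k)/\kappa$ and $\kappa\le\phi(1)$, w.h.p. all $\hat\tau_j<1$. In particular no row vanishes. We claim that w.h.p. $(1+\hat\tau_j)(1+\hat\tau_l)<2$ for any two rows in a connected set of size at most $D$.

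For $\lambda=\infty$, (19) gives $\max_j\hat\tau_j<0.4$ w.h.p., which is enough. For finite $\lambda$, a violating pair has $\phi(\hat\tau_j)+\phi(\hat\tau_l)\ge\kappa$. Round both ratios down to a sufficiently fine fixed grid in $[0,1]$. By continuity of $\phi$, (17) and (19), a violating pair exists with probability

$$
O\big(km^{2D}e^{-\kappa m/(1+\epsilon/2)}\big)=o(1).
$$

Each connected component of $J$ has at most $D$ rows. By (12), each of these rows shares at most $h$ columns with the others, so $\tau_j\le\hat\tau_j$ in Lemma 2(a). That lemma proves (2) on each component. Since $\|u^\top S\|_1$ is additive over components, (2) holds on $J$. Letting $\rho\to0$ proves sufficiency in (a).

*g) Power tails:* Fix $\epsilon_1\in(0,1/2)$, and choose $\eta\le\epsilon_1/100$ in step d). The probability that no entry has modulus above $(1-\epsilon_1)m$ tends to $\exp(-a\Lambda(1-\epsilon_1)^{-\alpha})$. Work on this event, and define $P_j$ relative to $J$ as in Lemma 2.

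Each row of $J$ shares $o(m)$ columns with the others. By step d), $P_j\ge(1-2\eta)m$. The shared entries consist of at most one giant entry and further mass at most $2\eta m$. Consequently

$$
(1-\eta)m\le L_j\le2m,\qquad2P_j-L_j\ge(\epsilon_1-4\eta)m\ge\epsilon_1L_j/4.
$$

Let $u$ be supported on $J$ with at least two nonzero entries. Scale it so that the largest $L_j|u_j|$ is $1$, and let $t>0$ be the sum of the others. Then $\|Lu\|^2\le1+t\min\{t,1\}$.

Inequality (3) gives $\|u^\top S\|_1\ge1+\epsilon_1t/4$, which proves (2) when $t\le\epsilon_1/4$. Since the giant entries occupy distinct columns, we also have

$$
\|u^\top S\|_1\ge\sum_j(L_j-4\eta m)|u_j|\ge(1-5\eta)(1+t).
$$

For $t>\epsilon_1/4$ this proves (2), because then $\|Lu\|^2\le(1-\epsilon_1/8)(1+t)^2$. Letting $\rho,\epsilon_1\to0$ shows that the lower limit of the probability of sufficient scattering is at least $e^{-a\Lambda}$.

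*h) The converse statements:* For (b), use Proposition 1(b) with $t=(1+\epsilon_1)m$ and with $k'=o(k)$ such that $pk'\to\infty$. Since $L_1/m\to1$ in probability, letting $\epsilon_1\to0$ gives $\limsup P_{\rm id}\le e^{-a\Lambda}$. With Lemma 1(a), this completes (b).

For (a), Proposition 1(a) handles $n<k$ and $m\le(1-\epsilon)\log k$, which covers $\lambda=\infty$. By passing to subsequences, we may therefore assume

$$
\lambda<\infty,\qquad n\ge k,\qquad(1-\epsilon)\log k\le m\le(1-\epsilon)(\log k)/\kappa.
$$

Call a row a *$\tau$-row* if the modulus of its largest entry exceeds $\tau$ times its remaining mass. For $\lambda'>\lambda$, there is $c>0$ with $\Pr[|g|>t]\ge ce^{-\lambda't}$ for all $t\ge0$. Put $q=\mathrm Ee^{-\lambda'\tau|g|}$. By considering its first nonzero entry, we see that a row with $\ell\ge1$ nonzeros is a $\tau$-row with probability at least $cq^{\ell-1}\ge cq^\ell$. Averaging over $\ell$ gives at least $c((1-p+pq)^n-(1-p)^n)$. Letting $\lambda'\downarrow\lambda$, we find that a row is a $\tau$-row with probability at least $e^{-(\phi(\tau)+o(1))m}$.

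Let $(\tau,\tau')$ attain $\kappa$. Let $k_1$ count the $\tau$-rows among the first $\lfloor k/2\rfloor$ rows, and let $k_2$ count the $\tau'$-rows among the rest. Both counts are binomial with means tending to infinity. Since $n\le km$, w.h.p.

$$
k_1k_2/n\ge k^{\epsilon-o(1)}.
$$

Given which rows are counted, the positions of their largest entries are independent and uniform, with ties broken at random. Since $k_1\le n/2$, the first group occupies at least $k_1/4$ columns w.h.p. The second group avoids all of these with probability at most $\exp(-k_1k_2/(4n))=o(1)$. Lemma 2(b) now shows that scattering fails.

The same argument with $(\tau,\tau')=(1,0)$, and with $\phi(1)$ in place of $\kappa$, produces a dominant entry that shares its column. By Lemma 1(b), identifiability fails. □

**Corollary 1.** *In the setting of Theorem 2(a), problem (1) identifies every invertible dictionary w.h.p. when $n\ge(1+\epsilon)n_*$. It fails w.h.p. when $n\le0.82\,n_*$. If $\kappa=\phi(1)$, or if $kp\ge(\log k)/\kappa$, then $n_*$ is the exact threshold for identifiability.*

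*Proof.* Combine Theorem 2(a), Lemma 1(a) and (11). □

## V. Examples

*Light tails.* Gaussian, chi and bounded laws have $\lambda=\infty$, so $\kappa=\phi(1)=1$. If $|g|$ has a gamma law with shape $d$, then $\phi(\tau)=1-(1+\tau)^{-d}$. The inequality $(1-x)+(1-x')\ge1-xx'$ on $[0,1]^2$ gives $\kappa=\phi(1)=1-2^{-d}$. For $1/k\le p\to0$ we obtain the following exact thresholds.

| Law of the nonzero entries | Threshold for identifiability |
|---|---|
| Gaussian, chi, or bounded | $\max\{k,\ (\log k)/p\}$ |
| Complex, with density proportional to $e^{-2\lvert z\rvert}$ | $\max\{k,\ 4(\log k)/(3p)\}$ |
| Laplacian | $\max\{k,\ 2(\log k)/p\}$ |

When $kp\le\log k$, the Laplacian model simulated in [10] thus needs twice as many samples as the Gaussian model.

*Heavy tails.* Consider a Student law with $\alpha>2$ degrees of freedom, with $kp\to\infty$ and $p$ bounded away from $1$. Theorem 1(b), Theorem 2(b) and Proposition 1 show that any fixed success probability in $(0,1)$ is reached at $n$ of order $k+k^{1/(\alpha-1)}/p$.

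The Cauchy law is listed among the examples in [10], but it is not subexponential. For this law and $m\ge2$, truncation and Markov's inequality give $\Pr[L_1\le Cm\log m]\ge1/2$. Proposition 1(b) then gives

$$
P_{\rm id}\le e^{-ck/\log m}+e^{-p\lfloor k/2\rfloor}.
$$

At fixed $p$, success probability $1/2$ therefore requires $n\ge e^{c'k}$.

*Dense signs.* For $g$ uniform on $\{-1,1\}$, we have $N_p(e_1\pm e_2)=2-p$; compare [17, Remark 15]. Replacing two rows by their normalized sum and difference multiplies the volume by $(2-p)^2/2+o(1)$ as $n\to\infty$. For $p>2-\sqrt2$, identifiability thus fails with probability tending to one. Hence [10, Theorem 3] needs a restriction on $p$, such as the one in Theorem 1.

## VI. Conclusion

For subexponential coefficients with density bounded away from, and below, the critical value, the volume criterion identifies a real or complex complete dictionary from order $k+(\log k)/p$ samples, and this order is optimal. In the sparse limit we determined the exact threshold for sufficient scattering for every law with a positive tail rate, and the limiting probability of identifiability for power tails of finite variance.

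Two questions remain. When $\kappa<\phi(1)$ and $kp<(\log k)/\kappa$, we locate the identifiability threshold only within a factor of $1.21$. At fixed density, the leading constant is unknown.

## References

[1] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, pp. 48–67, 2006.

[2] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[3] R. Gribonval and K. Schnass, "Dictionary identification—sparse matrix-factorization via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, vol. 56, pp. 3523–3539, 2010.

[4] S. Wu and B. Yu, "Local identifiability of $\ell_1$-minimization dictionary learning: a sufficient and almost necessary condition," *J. Mach. Learn. Res.*, vol. 18, no. 168, 2018.

[5] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *COLT*, 2012.

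[6] R. Adamczak, "A note on the sample complexity of the Er-SpUD algorithm by Spielman, Wang and Wright for exact recovery of sparsely used dictionaries," arXiv:1601.02049, 2016.

[7] J. Błasiok and J. Nelson, "An improved analysis of the ER-SpUD dictionary learning algorithm," arXiv:1602.05719, 2016.

[8] A. Sakata and Y. Kabashima, "Statistical mechanics of dictionary learning," arXiv:1203.6178, 2012.

[9] J. Hu and K. Huang, "Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization," in *NeurIPS*, 2023.

[10] Y. Sun and K. Huang, "Improved identifiability and sample complexity analysis of complete dictionary learning," in *IEEE SAM Workshop*, 2024.

[11] Y. Sun and K. Huang, "Global identifiability of overcomplete dictionary learning via L1 and volume minimization," in *ICLR*, 2025.

[12] K. Poe, U. K. R. Tadipatri, B. D. Haeffele, and R. Vidal, "BLISS: Global blind identification of linear systems with sparse inputs," arXiv:2604.00520, 2026.

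[13] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Allerton Conference*, 2008.

[14] F. Krahmer and R. Ward, "A unified framework for linear dimensionality reduction in L1," arXiv:1405.1332, 2014.

[15] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, pp. 1707–1739, 2009.

[16] R. Latała and K. Oleszkiewicz, "On the best constant in the Khinchin–Kahane inequality," *Studia Math.*, vol. 109, pp. 101–104, 1994.

[17] A. Havrilla and T. Tkocz, "Sharp Khinchin-type inequalities for symmetric discrete uniform random variables," arXiv:1912.13345.

[18] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[19] Y. Seginer, "The expected norm of random matrices," *Combin. Probab. Comput.*, vol. 9, pp. 149–166, 2000.

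[20] T. Tao, *Topics in Random Matrix Theory*. American Mathematical Society, 2012.
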